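# Minimax Rates for Estimating the Distribution of Integrated Periodograms of Multivariate Linear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a sample cross-correlation depends on fourth-order cumulants even if the underlying process is linear. We determine how accurately it can be estimated. We consider possibly noninvertible linear processes of dimension at least two, with sub-Gaussian innovations, which satisfy the summability and eigenvalue conditions of Meyer and Paparoditis (2021) with fixed constants. On this class, the minimax rate for estimating the limiting variance of any nonzero integrated periodogram with bounded weight is exactly $n^{-2/5}$. The same rate holds in Kolmogorov distance for the distribution of a sample cross-correlation, provided its limiting variance is bounded away from zero. This lower bound applies to every bootstrap, even one that knows the spectral density. Without linearity the rate $n^{-1/3}$ cannot be beaten in general. The covariance estimator of the multivariate frequency domain hybrid bootstrap, run with the true spectral density and any admissible subsample length, is slower than $n^{-1/3}$ already on the linear class. For summability weights of order $s\ge1$, the optimal exponent is $(s+1)/(2s+3)$. The estimator attaining it requires an exhaustive search.

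## 1. Introduction

Frequency domain resampling is easiest to justify for univariate linear processes. Dahlhaus and Janas (1996) showed that independent resampling of periodogram ordinates then works for ratio statistics, such as sample autocorrelations. For other integrated periodograms, the fourth cumulant of the innovations enters the limiting variance. Kreiss and Paparoditis (2012) built an estimator of this cumulant into the bootstrap, and Fragkeskou and Paparoditis (2016) studied its estimation. Meyer, Paparoditis and Kreiss (2020) dispensed with linearity by using periodograms of subsamples. Their conditions were weakened by Yu, Kaiser and Nordman (2023).

Meyer and Paparoditis (2021), referred to below as MP, introduced the multivariate frequency domain hybrid bootstrap (MFHB). They observed that in dimension $m\ge2$ neither linearity nor standardization removes the fourth-order term, and their procedure treats linear and nonlinear processes alike. Rademacher, Kreiss and Paparoditis (2026) developed a functional version. Both papers prove consistency. They leave open how accurate a procedure can be, and whether linearity is of any use in the multivariate problem.

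Two answers suggest themselves. The innovations have only finitely many fourth-order cumulants, which points to the rate $n^{-1/2}$. On the other hand, the spectral density does not determine a noninvertible filter. This points to the familiar lag-window rate, which is $n^{-s/(2s+1)}$ for cumulants summable with a weight of order $s$ (cf. Samarov (1977) for spectral densities). The conditions of MP correspond to $s=1$.

We show that neither answer is correct. For $m\ge 2$, $s\ge1$, sub-Gaussian innovations and a spectral density bounded from below, the minimax rate for the limiting variance is

$$\varepsilon_n=n^{-(s+1)/(2s+3)},$$

with no logarithmic factor. This is the lag-window rate with $s$ replaced by $s+1$, so linearity is worth exactly one order of smoothness. In particular, the worst-case accuracy of the MFHB on this class can be improved to $n^{-2/5}$, and no further.

For the lower bound, one innovation component slightly changes the variance of another, and a random all-pass filter conceals this dependence. For the upper bound, we write the fourth-order term as an integrated trace of a matrix of bounded rank. The main step shows that, to the accuracy needed, the range of this matrix belongs to an explicit finite family. No filter has to be identified.

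Estimation of noninvertible filters from higher-order spectra goes back to Lii and Rosenblatt (1982); see Velasco and Lobato (2018) for ARMA models. Such methods require non-Gaussianity, whereas our class contains processes arbitrarily close to Gaussian ones. The closest minimax results we know concern whole cumulant tensors. Tang, Han and Zhang (2026) give lower bounds of order $\sqrt{p/n}$ for independent $p$-dimensional observations, and Tang, Zhang, Han and Wu (2026) treat bandable tensors, with applications to moving averages. The low rank of fourth-order cumulant matrices is a standard tool in source separation (Cardoso and Souloumiac (1993)). Other borrowed techniques are credited where they are used.

Section 2 introduces the processes and statistics. Section 3 describes the estimator and states the upper and lower bounds. Section 4 compares the optimal rate with the MFHB and with the nonlinear case. The main proofs are in the Appendix, and two probabilistic lemmas are proved in the Supplementary Material.

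## 2. Preliminaries and basic results

Fix $m\ge2$, $s\ge1$ and $K\ge m+5$. Let

$$X(t)=\sum_{j\in\mathbb Z}B_j\,e(t-j),\tag{2.1}$$

where the $B_j$ are square-summable real $m\times m$ matrices and the $e(t)$ are i.i.d. with mean zero and identity covariance matrix. The components of $e(t)$ may be dependent. We observe $X(1),\dots,X(n)$. The spectral density matrix is $f$, and the periodogram matrix is $I=dd^*$, where $d(\lambda)=(2\pi n)^{-1/2}\sum_{t=1}^nX(t)e^{-it\lambda}$.

Put $\mathbb A=\mathbb Z\times\{1,\dots,m\}$. For $a=(t,r)$ write $X_a=X_r(t)$, $t(a)=t$ and $a+u=(t+u,r)$. For $\mathbf a=(a_1,\dots,a_l)$ let

$$c(\mathbf a)=\operatorname{cum}(X_{a_1},\dots,X_{a_l}),\qquad |\mathbf a|=\max_i t(a_i)-\min_i t(a_i).$$

The symbol $\sum^\circ$ denotes summation over tuples with $\min_it(a_i)=0$, that is, over tuples modulo a common time shift. The operator $S$ shifts all time indices of an array by one. We write $\|\cdot\|$ for the norm of a vector or operator, $\|\cdot\|_F$ for the root sum of squares of an array, $\|\cdot\|_{\rm tr}$ for the trace norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector.

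**Assumption 1.**

(i) $\sum^\circ_{\mathbf a\in\mathbb A^2}(1+|\mathbf a|)^s|c(\mathbf a)|\le K$;

(ii) $\sum^\circ_{\mathbf a\in\mathbb A^4}(1+|\mathbf a|)^s|c(\mathbf a)|\le K$;

(iii) $\sum^\circ_{\mathbf a\in\mathbb A^8}|c(\mathbf a)|\le K$.

**Assumption 2.** At every frequency, all eigenvalues of $f$ are at least $1/K$.

**Assumption 3.** $\|e(0)\|_p\le K\sqrt p$ for all $p\ge2$.

Let $\mathcal L_s$ be the class of processes (2.1) satisfying these assumptions, and $\mathcal L_s(f)$ the subclass with spectral density $f$. For $s=1$, Assumptions 1 and 2 are those of MP with the constants fixed. Assumption 3 is additional. Throughout, $n$ is sufficiently large, and constants $C$ depend neither on $n$ nor on the process in the class under consideration.

A *weight* is a bounded measurable Hermitian matrix function with $\Phi(-\lambda)=\Phi(\lambda)^\top$. Define

$$M_n(\Phi)=\int_{-\pi}^{\pi}\operatorname{tr}(\Phi I)\,d\lambda,\qquad M(\Phi)=\int_{-\pi}^{\pi}\operatorname{tr}(\Phi f)\,d\lambda .$$

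Every real linear combination of real and imaginary parts of the integrated periodograms in MP has this form. By polarization, results on the variances of these statistics therefore cover both the covariance and the relation matrix.

Let $T$ be the real symmetric operator on $\ell^2(\mathbb A)$ whose $(t,u)$ block is $(2\pi)^{-1}\int\Phi(\lambda)e^{i(t-u)\lambda}d\lambda$. Then $\|T\|=\|\Phi\|_\infty$, and $M_n(\Phi)=n^{-1}\sum T_{aa'}X_aX_{a'}$, the sum extending over the observed indices. The limiting variance of $\sqrt n\,M_n(\Phi)$ is $\tau^2(\Phi)=\tau_1+\tau_2$, where

$$\tau_1=4\pi\int_{-\pi}^\pi\operatorname{tr}\{(\Phi f)^2\}\,d\lambda,\qquad 
\tau_2=\sum\nolimits^\circ\psi(\mathbf a)c(\mathbf a),\qquad \psi(\mathbf a)=T_{a_1a_3}T_{a_2a_4}.\tag{2.2}$$

Let $\kappa_{ijpq}$ be the fourth-order cumulants of $e(0)$, and define $\beta^i\in\ell^2(\mathbb A)$ by $\beta^i_{(t,r)}=(B_t)_{ri}$. On $\mathbb A^4$ we have

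$$c=\sum_{t\in\mathbb Z}S^t\mathcal K,\qquad \mathcal K=\sum_{i,j,p,q}\kappa_{ijpq}\,\beta^i\otimes\beta^j\otimes\beta^p\otimes\beta^q.\tag{2.3}$$

With $B(\lambda)=\sum_jB_je^{-ij\lambda}$, this gives

$$\tau_2=\sum_{i,j,p,q}\kappa_{ijpq}\Theta_{ij}\Theta_{pq},\qquad \Theta=\Theta(B)=\frac1{2\pi}\int_{-\pi}^\pi B^*\Phi B\,d\lambda .\tag{2.4}$$

For trigonometric polynomials $\Phi$, (2.4) is a rearrangement of an absolutely convergent sum. The general case follows by taking Fejér means.

Call $(\Phi,f)$ *exceptional* if $\Phi=\varphi f^{-1}$ almost everywhere for a scalar function $\varphi$ with $\int\varphi=0$. In that case $\Theta=0$, so $f$ determines $\tau^2$. A lower bound with known $f$ must exclude these pairs.

For results on distributions, let $\mathbf M_n=(M_n(\Phi_j))_{j\le J}$ and $\mathbf M=(M(\Phi_j))_{j\le J}$.

**Assumption 4.** The weights $\Phi_1,\dots,\Phi_J$ have bounded variation. The real function $g$ is twice continuously differentiable in a neighbourhood of the closure of the set of values taken by $\mathbf M$ on $\mathcal L_s$.

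Outside this neighbourhood, $g$ and $\nabla g$ may be assigned arbitrary values. Let $F_n$ be the distribution of $\sqrt n\{g(\mathbf M_n)-g(\mathbf M)\}$, and put

$$\Phi_g=\sum_j\partial_jg(\mathbf M)\Phi_j,\qquad \tau_g^2=\tau^2(\Phi_g).$$

The weight $\Phi_g$ depends on the process only through $f$. Let $\mathcal L_s^g$ and $\mathcal L_s^g(f)$ be the subclasses on which $\tau_g^2\ge1/K$, and let $d_K$ be the Kolmogorov distance.

**Example 2.1.** Sample cross-correlations satisfy Assumption 4. If $\rho=\rho_{12}(h)$, the nonzero block of $\Phi_g$ is congruent to

$$\begin{pmatrix}-\rho&e^{-ih\lambda}\\ e^{ih\lambda}&-\rho\end{pmatrix}.$$

This matrix is neither zero nor definite, so $(\Phi_g,f)$ is never exceptional. The same holds for an autocorrelation at a nonzero lag, since $\Phi_g$ then has rank one almost everywhere and $m\ge2$.

The following lemma shows that the error of the normal approximation is negligible compared with $\varepsilon_n$.

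**Lemma 2.2.** *Under Assumption 4, for every $\eta>0$,*

$$\sup_{\mathcal L^g_s}d_K\big(F_n,\mathcal N(0,\tau_g^2)\big)\le C_\eta\, n^{-1/2+\eta}.$$

## 3. The optimal rate

### 3.1. An estimator of the limiting variance

Set

$$k=\lceil n^{1/(2s+3)}\rceil,\qquad H=k^2,\qquad N=n-H.$$

Since $s\ge1$,

$$k^{-(s+1)}\asymp\sqrt{k/n}\asymp\varepsilon_n,\qquad H^{-s}\asymp k^3/n\le C\varepsilon_n.\tag{3.1}$$

Let $\mathbb P$ be the set of pairs in $\mathbb A^2$ whose times differ by at most $H$. We write the pair $((t+j,r),(t,r'))$ as $(t;\iota)$, where $\iota=(j,r,r')$ ranges over a finite set. For $x\in\ell^2(\mathbb A^2)$ define the vector

$$x^\vee(\omega)=\Big(\sum_te^{-it\omega}x(t;\iota)\Big)_\iota .$$

The *symbol* of a shift-invariant array $w$ on $\mathbb P\times\mathbb P$ is the matrix $\big(\sum_te^{-it\omega}w((t;\iota),(0;\iota'))\big)_{\iota,\iota'}$.

Let $\mathbf C(\omega)$ and $\boldsymbol\Psi(\omega)$ be the symbols of $c$ and $\psi$, with the indices grouped as $(a_1,a_2),(a_3,a_4)$. Both are Hermitian. Since $\boldsymbol\Psi$ represents the compression of $T\otimes T$ to $\ell^2(\mathbb P)$, we have $\|\boldsymbol\Psi(\omega)\|\le\|\Phi\|_\infty^2$ almost everywhere.

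**Step I.1.** For $0\le h\le H$ put $\widehat\Gamma(h)=\widehat\Gamma(-h)^\top=N^{-1}\sum_{u=1}^NX(u+h)X(u)^\top$. Obtain $\widehat\tau_1$ by inserting $\widehat f(\lambda)=(2\pi)^{-1}\sum_{|h|\le H}\widehat\Gamma(h)e^{-ih\lambda}$ into (2.2).

**Step I.2.** For $\mathbf a\in\mathbb A^4$ with $\min_it(a_i)=0$ and $|\mathbf a|\le H$, let $\widehat c(\mathbf a)$ be the joint cumulant of the empirical distribution of $(X_{a_1+u},\dots,X_{a_4+u})$, $u=1,\dots,N$.

**Step II.1.** Define a set of integer filters and a set of their products by

$$\mathcal D=\Big\{z\in\mathbb Z^{\mathbb A}:\sum_a(1+|t(a)|)^{s/2}|z_a|\le k^{1+s/2}\Big\},$$

$$\mathcal Z=\{z\otimes S^uz':z,z'\in\mathcal D,\ |u|\le3k^3\}.$$

Let $\mathcal F$ consist of all subsets of $\mathcal Z$ with at most $4m^{10}$ elements.

**Step II.2.** For $\mathcal V\subset\mathcal Z$, let $\Pi_{\mathcal V}(\omega)$ be the orthogonal projection onto the span of $\{x^\vee(\omega):x\in\mathcal V\}$, and put $\Pi_{\mathcal V}^\perp=\mathrm{Id}-\Pi_{\mathcal V}$. Let $w_{\mathcal V}$ be the real array with symbol

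$$\mathbf W_{\mathcal V}=\boldsymbol\Psi-\Pi_{\mathcal V}^\perp\boldsymbol\Psi\Pi_{\mathcal V}^\perp,$$

and calculate $\widehat\theta(\mathcal V)=\sum^\circ_{|\mathbf a|\le H}w_{\mathcal V}(\mathbf a)\widehat c(\mathbf a)$.

**Step III.1.** Set

$$\widehat\tau_2=\min_{\mathcal U\in\mathcal F}\ \max_{\mathcal U'\in\mathcal F}\ \widehat\theta(\mathcal U\cup\mathcal U'),\qquad \widehat\tau^2(\Phi)=\widehat\tau_1+\widehat\tau_2 .$$

**Step III.2.** For a smooth function $g$, put

$$\widehat G_{jl}=\tfrac14\{\widehat\tau^2(\Phi_j+\Phi_l)-\widehat\tau^2(\Phi_j-\Phi_l)\}.$$

Let $\widehat F_n$ be the centred normal distribution with variance $\max\{0,\nabla g(\mathbf M_n)^\top\widehat G\,\nabla g(\mathbf M_n)\}$.

**Remark 3.1.** Up to truncation, $\tau_2$ is the average of $\operatorname{tr}(\boldsymbol\Psi\mathbf C)$ over $\omega$. A direct plug-in estimator is noisy because the rank of $\boldsymbol\Psi$ grows with $H$. Each $\mathbf W_{\mathcal V}$, in contrast, has bounded rank. We will see that some $\mathcal U_0\in\mathcal F$ makes the bias small for *all* supersets of $\mathcal U_0$. The min–max in Step III.1 exploits this without having to locate $\mathcal U_0$. The procedure uses $s$ but not $K$. It searches over $e^{O(k)}$ sets and is not intended for practical computation.

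### 3.2. Upper bounds

The first lemma contains the structural consequence of linearity.

**Lemma 3.2.** *We have $|\mathcal F|\le e^{Ck}$. For every process in $\mathcal L_s$ there is a set $\mathcal U_0\in\mathcal F$ such that*

$$\int_{-\pi}^\pi\big\|\Pi_{\mathcal U_0}^\perp\mathbf C\,\Pi_{\mathcal U_0}^\perp\big\|_{\rm tr}\,d\omega\le Ck^{-(s+1)}.$$

To control the stochastic error we use the Wick products

$$:\!Z_1\cdots Z_l\!:\ =\ \partial_{z_1}\cdots\partial_{z_l}\frac{\exp\sum_iz_iZ_i}{E\exp\sum_iz_iZ_i}\bigg|_{z=0}.$$

They are centred and multilinear, and they factorize over independent groups of variables. For an array $h$ of order $l$, let $\|h\|_*$ be the largest operator norm of a matrix obtained by dividing its indices into two nonempty groups. Put $\|h\|_*=0$ if $l=1$. In all cases $\|h\|_*\le\|h\|_F$.

**Lemma 3.3.** *For every process in $\mathcal L_s$, every $l\le4$, every finitely supported array $h$ on $\mathbb A^l$ and every even $p\ge2$,*

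$$\Big\|\sum_{\mathbf a}h(\mathbf a):\!X_{a_1}\cdots X_{a_l}\!:\Big\|_p\le C\big(\sqrt p\,\|h\|_F+p^2\|h\|_*\big),$$

*where $C$ depends only on $m$ and $K$.*

**Theorem 3.4.**

(i) *For every weight $\Phi$, $\ \sup_{\mathcal L_s}E|\widehat\tau^2(\Phi)-\tau^2(\Phi)|\le C\varepsilon_n$.*

(ii) *Under Assumption 4, $\ \sup_{\mathcal L_s^g}E\,d_K(\widehat F_n,F_n)\le C\varepsilon_n$.*

### 3.3. Lower bounds

Let $\zeta(t)$ and $e_r(t)$, $r\ne2$, be independent standard normal variables. Put $\sigma_t=1$ if $|e_1(t)|$ exceeds its median and $\sigma_t=-1$ otherwise. For $0\le\delta\le1/2$ define

$$e_2(t)=(1+\delta\sigma_t)^{1/2}\zeta(t).\tag{3.2}$$

The vectors $e(t)$ have identity covariance matrix and satisfy Assumption 3. With $\nu=E\{\sigma_0e_1(0)^2\}>0$, their only nonzero fourth-order cumulants are, up to permutation,

$$\kappa_{1122}=\nu\delta,\qquad\kappa_{2222}=3\delta^2.\tag{3.3}$$

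Choose a smooth even function $\chi$, supported on $[-1,1]$, with $\sum_j\chi(x-j)^2=1$ for all $x$. Let $L=2k$. Extend signs $\xi_0,\dots,\xi_L\in\{-1,1\}$ to an even $2L$-periodic sequence, and put

$$u_\xi(\lambda)=\sum_{j\in\mathbb Z}\xi_j\,i^j\,\chi(L\lambda/\pi-j).\tag{3.4}$$

This function is $2\pi$-periodic and has real Fourier coefficients. At each frequency at most two terms are nonzero, one real and one imaginary. Hence $|u_\xi|=1$. The same device produces constant modulus in minimum-shift keying (Pasupathy (1979)).

Let $f$ be the spectral density of a member of $\mathcal L_s$. An *admissible factor* of $f$ is a function $A(\lambda)=\sum_jA_je^{-ij\lambda}$ with real $m\times m$ coefficients such that $AA^*=2\pi f$ and $\sum_j(1+|j|)^s\|A_j\|<\infty$. Let $X^\xi$ be the linear process with innovations (3.2) and transfer function

$$B_\xi=A\operatorname{diag}(1,u_\xi,1,\dots,1).$$

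Denote the law of its first $n$ observations by $P_\xi$, the average of $P_\xi$ over independent uniform signs by $\bar P$, and the Gaussian law obtained for $\delta=0$ by $P_0$.

**Lemma 3.5.** *Fix an admissible factor and let $\delta=\delta_0L^{-(s+1)}$, where $\delta_0>0$ is a sufficiently small constant. Then:*

(i) *$X^\xi\in\mathcal L_s(f)$ for every $\xi$;*

(ii) *the total variation distance between $\bar P$ and $P_0$ is at most $1/2$.*

In the next theorem the infima extend over all estimators based on $X(1),\dots,X(n)$. They may be randomized and may depend on $f$.

**Theorem 3.6.** *Let $f$ be the spectral density of a member of $\mathcal L_s$.*

(i) *If $(\Phi,f)$ is not exceptional, then*

$$\inf_{\widetilde\tau^2}\ \sup_{\mathcal L_s(f)}E|\widetilde\tau^2-\tau^2(\Phi)|\ge C^{-1}\varepsilon_n.$$

(ii) *Suppose that Assumption 4 holds, that $(\Phi_g,f)$ is not exceptional, and that $\tau_1>1/K$ for this pair. Then*

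$$\inf_{\widetilde F}\ \sup_{\mathcal L_s^g(f)}E\,d_K(\widetilde F,F_n)\ge C^{-1}\varepsilon_n.$$

A nonzero weight cannot be exceptional for both $2\pi f=\mathrm{Id}$ and $2\pi f=\operatorname{diag}(2,1,\dots,1)$. For a cross-correlation and $2\pi f=\mathrm{Id}$ we have $\tau_1=1$. Together with Example 2.1, the two theorems thus yield the following.

**Corollary 3.7.** *For every nonzero weight, the minimax risk for $\tau^2(\Phi)$ on $\mathcal L_s$ has exact order $\varepsilon_n$. For every sample cross-correlation, the minimax risk for $F_n$ on $\mathcal L_s^g$ has exact order $\varepsilon_n$. For $s=1$ this order is $n^{-2/5}$.*

## 4. Comparisons

### 4.1. The hybrid bootstrap

MP use subsamples of length $b$, where $b\to\infty$ and $b^3/n\to0$. Consider $\mathbf M_n=(\widehat\gamma_{11}(0),\widehat\gamma_{22}(0))^\top$, the vector of the first two sample second moments. Let $\Sigma$ be its limiting covariance matrix, and let $G_n^\circ=G_n^*+G_n^+-C_n^+$ be the MFHB estimator from Step III.2 of MP. All sums over subsample frequencies extend over $\mathcal G(b)=\{j:1\le|j|\le\lfloor b/2\rfloor\}$.

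**Proposition 4.1.** *Let $b\to\infty$ with $b^3/n\to0$, and run the MFHB with the true spectral density as its spectral estimator. There is a sequence of processes in $\mathcal L_1$ along which $b\,|(G_n^\circ)_{12}-\Sigma_{12}|$ converges in probability to a positive constant.*

The error is therefore of larger order than $n^{-1/3}$. The example merely delays the second component of (3.2) by $b$ time points, so that no subsample contains the dependence between the components.

### 4.2. Nonlinear processes

For comparison, a routine two-point argument shows that the gain in Theorem 3.4 is due to linearity. With the variables of Section 3.3, let $X_r(t)=e_r(t)$ for $r\ne2$ and

$$X_2(t)=\Big(1+\frac\delta L\sum_{j=1}^L\sigma_{t-j}\Big)^{1/2}\zeta(t),\qquad L=\lceil n^{1/(2s+1)}\rceil,\quad\delta=\delta_0L^{-s}.$$

This process is a white noise. The joint cumulant generating function of its first two components is

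$$\sum_t\frac{z_{2,t}^2}{2}+\sum_t\log E\exp\Big(z_{1,t}\,e_1(0)+\frac{\delta\sigma_0}{2L}\sum_{j=1}^Lz_{2,t+j}^2\Big).$$

Hence the cumulants of orders four and eight vanish for $|\mathbf a|>L$ and satisfy $\sum^\circ|c(\mathbf a)|\le C\delta$. Assumptions 1 and 2 hold for small $\delta_0$, and $\tau_2=2\nu\delta+O(\delta^2)$ for $\Phi=\mathrm{Id}$.

Conditioning on $e_1$ bounds the Kullback–Leibler divergence of the sample from Gaussian white noise by $n\delta^2/L\le\delta_0^2$. By Pinsker's inequality, no estimator of $\tau^2(\mathrm{Id})$ can have risk $o(n^{-s/(2s+1)})$ under both laws.

## 5. Appendix: Proofs

**Proof of Lemma 3.2.** We proceed in four steps.

*(a) The integer filters.* Put $\varpi_a=\{(1+|t(a)|)/k\}^{s/2}$. Every $z\in\mathcal D$ satisfies $\sum_a\varpi_a|z_a|\le k$. Therefore

$$|\mathcal D|\le e^k\prod_a\sum_{j\in\mathbb Z}e^{-\varpi_a|j|}=e^k\prod_a\coth(\varpi_a/2)\le\exp\Big(k+2mk\int_0^\infty\log\coth(x^{s/2}/2)\,dx\Big).$$

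The integral is finite, and $|\mathcal F|\le e^{Ck}$ follows. Members of $\mathcal D$ are supported on $|t(a)|\le k^3$. Thus $(z\otimes S^uz')^\vee=0$ whenever $|u|>3k^3$.

Let $\mathcal B=\{x:\sum_a(1+|t(a)|)^{s/2}|x_a|\le1\}$ and $\eta=k^{-1-s/2}$. Rounding the entries of $x\in\mathcal B$ towards zero to multiples of $\eta$ gives a vector $\eta z$ with $z\in\mathcal D$ and

$$\|x-\eta z\|^2\le m(2k+1)\eta^2+\eta\sum_{|t(a)|>k}|x_a|\le(3m+1)k^{-(s+1)}.\tag{5.1}$$

*(b) Cumulants of observations and innovations.* For $p,q\le m$ define

$$F^{pq}(a,a')=\operatorname{cum}\big(X_a,X_{a'},e_p(0),e_q(0)\big)=\sum_{i,j}\kappa_{ijpq}\beta^i_a\beta^j_{a'}.$$

These matrices are symmetric and have rank at most $m$, and $\mathcal K=\sum_{p,q}F^{pq}\otimes\beta^p\otimes\beta^q$.

The matrix $B(\lambda)$ is square and $BB^*=2\pi f$. By Assumptions 1(i) and 2, both $B$ and $B^{-1}$ are bounded by $C$. Consequently $e_p(0)=\sum_av^p_aX_a$ with $\|v^p\|\le C$. This series converges in $L^2$, and hence in $L^4$, because the two norms are equivalent on linear forms in the innovations. It follows that

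$$F^{pq}(a_1,a_2)=\sum_{a_3,a_4}c(\mathbf a)v^p_{a_3}v^q_{a_4}.$$

Summing first over common time shifts and applying the Cauchy–Schwarz inequality gives

$$\sum_{a,a'}(1+|t(a)-t(a')|)^s|F^{pq}(a,a')|\le\sum\nolimits^\circ(1+|\mathbf a|)^s|c(\mathbf a)|\sum_u|v^p_{a_3+u}v^q_{a_4+u}|\le C.\tag{5.2}$$

*(c) Localization.* We show that each $F=F^{pq}$ is a sum of at most $m^3$ terms of the form

$$\mu\,S^tx\otimes S^uy,\qquad x,y\in\mathcal B,\quad t,u\in\mathbb Z,\quad|\mu|\le C.\tag{5.3}$$

We use the determinant argument behind Auerbach bases. A bounded set spanning an $r$-dimensional space contains $r$ vectors in terms of which each of its elements has coefficients of modulus at most 2. To see this, choose vectors whose absolute determinant is at least half the supremum and apply Cramer's rule.

Put $n_{a'}=\sum_a(1+|t(a)-t(a')|)^s|F(a,a')|$, and apply this fact to the nonzero columns $F(\cdot,a')/n_{a'}$. Let $t_1,\dots,t_r$, with $r\le m$, be the times of the selected columns, and set $D(a)=1+\min_i|t(a)-t_i|$. Then $\sum_aD(a)^s|F(a,a')|\le2m\,n_{a'}$ for every $a'$. By (5.2), symmetry and the arithmetic–geometric mean inequality,

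$$\sum_{a,a'}D(a)^{s/2}D(a')^{s/2}|F(a,a')|\le C.$$

Apply the same fact again, now normalizing the columns by $n'_{a'}=\sum_aD(a)^{s/2}|F(a,a')|$. We obtain $F=\sum_{i\le r}x^i\otimes y^i$ with $|y^i_{a'}|\le2n'_{a'}$, and so

$$\sum_aD(a)^{s/2}|x^i_a|=1,\qquad\sum_aD(a)^{s/2}|y^i_a|\le C.$$

Splitting each $x^i$ and $y^i$ according to the nearest of $t_1,\dots,t_r$ proves (5.3).

*(d) Passing to symbols.* Approximate every $x$ and $y$ in (5.3) as in (5.1), for all $p,q$. This produces at most $2m^5$ shifted members of $\mathcal D$. Let $E$ be their span, $P$ the orthogonal projection onto $E$, and $Q=\mathrm{Id}-P$. Applying $Q$ to either factor in (5.3) leaves a vector of norm at most $Ck^{-(s+1)/2}$. Hence

$$\|(Q\otimes Q\otimes\mathrm{Id}\otimes\mathrm{Id})\mathcal K\|_F\le Ck^{-(s+1)}.$$

Since $\mathcal K$ is fully symmetric, this bound holds with $Q$ in any two positions.

Put $R=\mathrm{Id}-P\otimes P=Q\otimes\mathrm{Id}+P\otimes Q$. Each of the four terms of $R\otimes R$ contains $Q$ twice, so $\|(R\otimes R)\mathcal K\|_F\le Ck^{-(s+1)}$. As an operator on $\ell^2(\mathbb A^2)$, the array $(R\otimes R)\mathcal K$ is symmetric and has rank at most $m^2$. Therefore

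$$(R\otimes R)\mathcal K=\sum_{i\le m^2}\mu_i\,h_i\otimes h_i,\qquad\|h_i\|=1,\quad\sum_i|\mu_i|\le Ck^{-(s+1)}.$$

For every ordered pair $S^tz,S^uz'$ of the vectors spanning $E$, put $z\otimes S^{u-t}z'$ into $\mathcal U_0$ if $|u-t|\le3k^3$. Then $\mathcal U_0\in\mathcal F$. Write $\Pi=\Pi_{\mathcal U_0}$. A common shift multiplies $x^\vee(\omega)$ by a scalar, and the omitted pairs have transform zero by (a). Thus $\Pi^\perp x^\vee=0$ for all $x\in E\otimes E$, and $\Pi^\perp x^\vee=\Pi^\perp(Rx)^\vee$ for all $x\in\ell^2(\mathbb A^2)$.

The symbol of $\sum_tS^t(x\otimes y)$ is $x^\vee(y^\vee)^*$. By (2.3) and bilinearity,

$$\Pi^\perp\mathbf C\,\Pi^\perp=\sum_i\mu_i\,\Pi^\perp h_i^\vee(h_i^\vee)^*\Pi^\perp\quad\text{a.e.}$$

The assertion follows from $\int\|h_i^\vee\|^2d\omega\le2\pi$. $\square$

**Proof of Theorem 3.4 (i).** Let $\mathcal V$ range over unions of two members of $\mathcal F$. We have $\mathbf W_{\mathcal V}=\Pi_{\mathcal V}\boldsymbol\Psi+\Pi_{\mathcal V}^\perp\boldsymbol\Psi\Pi_{\mathcal V}$, and $\Pi_{\mathcal V}$ has rank at most $8m^{10}$. Parseval's identity gives

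$$\sum\nolimits^\circ w_{\mathcal V}(\mathbf a)^2=\frac1{2\pi}\int\|\mathbf W_{\mathcal V}\|_F^2\,d\omega\le C.\tag{5.4}$$

Define $\theta(\mathcal V)$ like $\widehat\theta(\mathcal V)$, with $c$ in place of $\widehat c$. The entries of $\psi$ and $w_{\mathcal V}$ are bounded, so tuples with $|\mathbf a|>H$ contribute $O(H^{-s})$ when summed against $c$. Hence

$$\tau_2-\theta(\mathcal V)=\frac1{2\pi}\int\operatorname{tr}\big(\boldsymbol\Psi\,\Pi_{\mathcal V}^\perp\mathbf C\,\Pi_{\mathcal V}^\perp\big)\,d\omega+O(H^{-s}).$$

If $\mathcal V\supset\mathcal U_0$, then $\Pi_{\mathcal V}^\perp=\Pi_{\mathcal V}^\perp\Pi_{\mathcal U_0}^\perp$. Lemma 3.2 and (3.1) then give $|\tau_2-\theta(\mathcal V)|\le C\varepsilon_n$. Since

$$\min_{\mathcal U}\widehat\theta(\mathcal U\cup\mathcal U_0)\le\widehat\tau_2\le\max_{\mathcal U'}\widehat\theta(\mathcal U_0\cup\mathcal U'),$$

we conclude that

$$|\widehat\tau_2-\tau_2|\le C\varepsilon_n+\max_{\mathcal V}|\widehat\theta(\mathcal V)-\theta(\mathcal V)|.\tag{5.5}$$

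For a tuple of length $l\le4$, put $Z(\mathbf a)=N^{-1}\sum_{u=1}^N:\!X_{a_1+u}\cdots X_{a_l+u}\!:$. Lemma 3.3 gives $\|Z(\mathbf a)\|_8\le Cn^{-1/2}$. Differentiating the logarithm of the ratio of the empirical to the true moment generating function yields

$$\widehat c(\mathbf a)-c(\mathbf a)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}Z(\mathbf a_J)=Z(\mathbf a)+r(\mathbf a).$$

Here $\pi$ runs over the partitions of $\{1,2,3,4\}$, and $r$ collects the partitions with at least two blocks. Hölder's inequality gives $\|r(\mathbf a)\|_2\le C/n$. There are $O(H^3)$ tuples in Step I.2. By (5.4) and the Cauchy–Schwarz inequality,

$$E\max_{\mathcal V}\Big|\sum\nolimits^\circ_{|\mathbf a|\le H}w_{\mathcal V}(\mathbf a)r(\mathbf a)\Big|\le CH^{3/2}/n\le C\varepsilon_n.\tag{5.6}$$

For the leading term, let $w$ be the restriction of $w_{\mathcal V}$ to the tuples of Step I.2, and put $h=\sum_{u=1}^NS^uw$. The summands have disjoint supports, so $\|h\|_F\le C\sqrt n$.

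Group the values of $u$ into consecutive blocks of length $H+1$. The sum over one block has Frobenius norm at most $C\sqrt H$. Different even-numbered blocks involve disjoint sets of times, so their total is block diagonal in every matrix arrangement. The same holds for odd-numbered blocks. Thus $\|h\|_*\le C\sqrt H=Ck$.

Lemma 3.3 with $p=2k$ now gives

$$\Big\|\sum\nolimits^\circ_{|\mathbf a|\le H}w_{\mathcal V}(\mathbf a)Z(\mathbf a)\Big\|_{2k}\le C\big(\sqrt{k/n}+k^3/n\big)\le C\varepsilon_n.$$

Taking the maximum over $\mathcal V$ increases the $L^{2k}$ bound by a factor of at most $|\mathcal F|^{1/k}\le C$. With (5.5) and (5.6), this proves $E|\widehat\tau_2-\tau_2|\le C\varepsilon_n$.

Finally, put $f_H=E\widehat f$ and $\Delta=\widehat f-f_H$. Since $\|f-f_H\|_\infty\le CH^{-s}$,

$$\widehat\tau_1-\tau_1=8\pi\int\operatorname{tr}(\Phi f_H\Phi\Delta)\,d\lambda+4\pi\int\operatorname{tr}\{(\Phi\Delta)^2\}\,d\lambda+O(H^{-s}).$$

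The first term is a linear combination of the $Z(\mathbf a)$, $\mathbf a\in\mathbb A^2$ with $\min_it(a_i)=0$, whose coefficients have bounded sum of squares. Its $L^2$ norm is $O(n^{-1/2})$ by Lemma 3.3. The second term has absolute expectation $O(H/n)$. Both are $O(\varepsilon_n)$. $\square$

**Proof of Theorem 3.4 (ii).** Assumption 1(i) gives $\|E\mathbf M_n-\mathbf M\|\le C/n$. Together with Lemma 3.3 this implies

$$\|\mathbf M_n-\mathbf M\|_p\le C_p\,n^{-1/2}\quad\text{for every }p.\tag{5.7}$$

At the cost of an event of probability $O(1/n)$, we may therefore take $g$ to be twice continuously differentiable on $\mathbb R^J$ with compact support. By part (i), polarization and (5.7), the variance of $\widehat F_n$ differs from $\tau_g^2$ by $O(\varepsilon_n)$ in mean. For $v\ge0$ and $v'\ge1/K$ we have $d_K(\mathcal N(0,v),\mathcal N(0,v'))\le C|v-v'|$. Lemma 2.2 completes the proof. $\square$

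**Proof of Lemma 3.5 (i).** Since $|u_\xi|=1$, the spectral density is $f$. Only Assumption 1(ii) and (iii) need verification.

Let $u_j$ be the Fourier coefficients of $u_\xi$. The $l$th derivative of $u_\xi$ is bounded by $C_lL^l$, so $\sum_j(1+|j|/L)^{2l}u_j^2\le C_l'$ for each $l$. By the Cauchy–Schwarz inequality,

$$\sum_j(1+|j|/L)^s|u_j|\le C\sqrt L.\tag{5.8}$$

The cumulant generating function of $(e_1(0),e_2(0))$ is

$$z_2^2/2+\log E\exp\{z_1e_1(0)+\delta\sigma_0z_2^2/2\}.$$

Thus a nonzero innovation cumulant of order four or eight contains the index 2 exactly $2l$ times, for some $l\ge1$, and is $O(\delta^l)$. After the filter $\operatorname{diag}(1,u_\xi,1,\dots,1)$ has been applied, its contribution to $\sum^\circ(1+|\mathbf a|)^s|c(\mathbf a)|$ is at most

$$C\delta^l\sum_{j_1,\dots,j_{2l}}\big(1+2\max_i|j_i|\big)^s\prod_i|u_{j_i}|\le CL^s(\delta L)^l\le C\delta_0,$$

by (5.8). For cumulants of order $q$, the subsequent filter $A$ multiplies this bound by at most $C\{\sum_j(1+2|j|)^s\|A_j\|\}^q$. It remains to choose $\delta_0$ small. $\square$

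**Proof of Lemma 3.5 (ii).** We use the second moment method for mixtures (Ingster and Suslina (2003)). Functions on the circle are identified with their coefficient sequences.

Write (3.4) as $u_\xi=\sum_{l=0}^L\xi_lv_l$. Then $(2\pi)^{-1}\int|v_l|\le2/L$ and $\sum_l|v_l|\le2$. For real $y\in\ell^2(\mathbb Z)$, the Cauchy–Schwarz inequality gives

$$\sum_l\langle v_l,y\rangle^2\le\frac2L\sum_l\frac1{2\pi}\int|v_l||y|^2\,d\lambda\le\frac4L\|y\|^2.\tag{5.9}$$

Reveal the entire sequences $e_r$, $r\ne2$. Their law depends neither on $\delta$ nor on $\xi$. Let $U$ be the orthogonal operator of convolution with $u_\xi$. The sample is a fixed function of the revealed sequences and of at most $mn$ fixed linear forms in $Ue_2$. Orthonormalize these forms to obtain an operator $V:\ell^2(\mathbb Z)\to\mathbb R^d$ with $VV^\top=\mathrm{Id}$ and $d\le mn$. Conditionally on the revealed sequences,

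$$VUe_2\sim\mathcal N(0,\mathrm{Id}+\delta Y),\qquad Y=VU\operatorname{diag}(\sigma_t)U^\top V^\top,\quad\|Y\|\le1.$$

Let primes refer to an independent copy $\xi'$ of the signs, with the same $\sigma$. Data processing and a Gaussian integral give

$$1+\chi^2(\bar P,P_0)\le E\det(\mathrm{Id}-\delta^2YY')^{-1/2}\le e^{d\delta^4}E\exp\{\delta^2\operatorname{tr}(YY')/2\}.\tag{5.10}$$

The second inequality follows from the power series of the logarithm.

Put $R=U^\top V^\top VU'$. Then $|R_{tu}|\le1$, $\|R\|_F^2=d$ and

$$\operatorname{tr}(YY')=\sum_tR_{tt}^2+W,\qquad W=\sum_{t\ne u}\sigma_t\sigma_uR_{tu}^2.$$

Given $\xi$ and $\xi'$, the variable $W$ is a Rademacher chaos of order two with $EW^2\le2d$. Bonami's inequality $\|W\|_p\le p\|W\|_2$ and the exponential series give

$$E_\sigma e^{\delta^2W/2}\le(1-e\delta^2\sqrt d)^{-1}.$$

This bound and the factor $e^{d\delta^4}$ both tend to one, because $n\delta^4\to0$.

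Next, $R_{tt}=\langle u_\xi,y_t\rangle$, where $y_t=S^{-t}V^\top VS^tu_{\xi'}$ and $\sum_t\|y_t\|^2=d$. A Rademacher sum $Z$ of variance at most $v$ satisfies $Ee^{\theta Z^2}\le(1-2\theta v)^{-1/2}$ for $0\le2\theta v<1$. Jensen's inequality with weights $\|y_t\|^2/d$ and (5.9) therefore yield

$$E_\xi\exp\Big(\frac{\delta^2}2\sum_tR_{tt}^2\Big)\le\sup_{\|y\|=1}E_\xi\exp\Big(\frac{\delta^2d}2\langle u_\xi,y\rangle^2\Big)\le\Big(1-\frac{4\delta^2d}L\Big)^{-1/2}.$$

Since $\delta^2d/L\le m\delta_0^2$, (5.10) gives $\chi^2(\bar P,P_0)\le1$ for small $\delta_0$ and large $n$. The total variation distance is at most $\sqrt{\chi^2}/2$. $\square$

**Proof of Theorem 3.6.** We first find an admissible factor $A$ with

$$\Theta_{11}(A)\,\Theta_{22}(A)\ne0.\tag{5.11}$$

The factor $A_0=(2\pi f)^{1/2}$ is admissible by the Wiener–Lévy theorem for polynomial weights (Brillinger (1981), Section 3.8). So is

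$$A=A_0\,(\mathrm{Id}-vv^\top+e^{-ih\lambda}vv^\top)$$

for every real unit vector $v$ and every $h\in\mathbb Z$. For this factor,

$$(\mathrm{Id}-vv^\top)\Theta(A)v=(\mathrm{Id}-vv^\top)\Lambda_hv,\qquad\Lambda_h=\frac1{2\pi}\int A_0\Phi A_0\,e^{-ih\lambda}d\lambda.$$

If $\Theta(A)$ vanished for all $v$ and $h$, every real vector would be an eigenvector of every $\Lambda_h$. All $\Lambda_h$ would then be scalar matrices, with $\Lambda_0=0$, and $(\Phi,f)$ would be exceptional. Hence $\Theta(A)\ne0$ for some admissible $A$. This matrix is real and symmetric, so for almost every orthogonal $O$ the diagonal entries of $\Theta(AO)=O^\top\Theta(A)O$ are nonzero. This proves (5.11).

Use such a factor in Lemma 3.5. As $|u_\xi|=1$, the matrices $\Theta(B_\xi)$ and $\Theta(A)$ have the same diagonal. By (2.4) and (3.3), the limiting variance under $P_\xi$ is

$$\tau_\xi^2=\tau_1+\Delta_n+4\nu\delta\,\Theta_{12}(B_\xi)^2+3\delta^2\Theta_{22}(A)^2,\qquad\Delta_n=2\nu\delta\,\Theta_{11}(A)\Theta_{22}(A).$$

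The entry $\Theta_{12}(B_\xi)$ is the inner product of $u_\xi$ with a fixed sequence. Its mean square is $O(1/L)$ by (5.9). Thus

$$|\Delta_n|\asymp\varepsilon_n,\qquad E_\xi|\tau_\xi^2-\tau_1-\Delta_n|=o(\varepsilon_n),\qquad\max_\xi|\tau_\xi^2-\tau_1|=O(\varepsilon_n).\tag{5.12}$$

Under $P_0$ the limiting variance is $\tau_1$. By Lemma 3.5(ii) and the triangle inequality, every estimator satisfies

$$E_{P_0}|\widetilde\tau^2-\tau_1|+E_{\bar P}|\widetilde\tau^2-\tau_1-\Delta_n|\ge|\Delta_n|/2.$$

Together with (5.12), this proves (i).

For (ii), take $\Phi=\Phi_g$. By (5.12), all processes used belong to $\mathcal L_s^g(f)$ for large $n$. By Lemma 2.2 and (5.12), $F_n$ is within $o(\varepsilon_n)$ of $\mathcal N(0,\tau_1)$ under $P_0$. Under $P_\xi$ it is within $o(\varepsilon_n)$ of $\mathcal N(0,\tau_1+\Delta_n)$ on average over $\xi$. These two normal distributions have Kolmogorov distance at least $|\Delta_n|/C$. The preceding argument, applied with the metric $d_K$, finishes the proof. $\square$

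**Proof of Proposition 4.1.** Use (3.2) with $\delta=\delta_0/b$, and put $X_2(t)=e_2(t-b)$ and $X_r(t)=e_r(t)$ for $r\ne2$. The cumulants of orders four and eight vanish for $|\mathbf a|>b$ and satisfy $\sum^\circ|c(\mathbf a)|\le C\delta$. The process thus belongs to $\mathcal L_1$ for small $\delta_0$. We have $2\pi f=\mathrm{Id}$ and $\Sigma_{12}=\nu\delta_0/b$. Because $f$ is diagonal, $(G_n^*)_{12}=0$.

Let $J_t$ be the vector of all entries of the periodogram matrices of $X(t),\dots,X(t+b-1)$ at the frequencies $\lambda_j=2\pi j/b$, $j\in\mathcal G(b)$. Let $\Omega$ and $\widehat\Omega$ be its true and empirical covariance matrices. By orthogonality of the Fourier basis, $w^*J_t$ is a quadratic form in $X$ with Frobenius norm at most $C\|w\|$. Lemma 3.3 gives $\|w^*(J_t-EJ_t)\|_4\le C\|w\|$. Since $(J_t)$ is $2b$-dependent,

$$\|\Omega\|\le C,\qquad\|w^*(\widehat\Omega-\Omega)w'\|_2\le C\sqrt{b/n}\,\|w\|\|w'\|\tag{5.13}$$

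for nonrandom $w,w'$. In particular, $\|\widehat\Omega-\Omega\|_F=O_P(\sqrt{b^3/n})=o_P(1)$.

Let the superscript "off" indicate deletion of the blocks whose two frequencies agree up to sign. Then $\|\widehat\Omega^{\rm off}\|=O_P(1)$, and the definition of the MFHB gives

$$(G_n^+-C_n^+)_{12}=\frac{4\pi^2}b\,\widehat w_1^*\,\widehat\Omega^{\rm off}\,\widehat w_2 .$$

Here $\widehat w_r^*J_t$ is the sum over $j$ of the $(r,r)$ entries of the subsample periodograms, after multiplication on both sides by $\{2\pi\widetilde f(\lambda_j)\}^{-1/2}$, and $\widetilde f$ is the average subsample periodogram. Let $w_r$ be the corresponding vector without this multiplication. We have $\|w_r\|^2\le b$. Since $E\widetilde f=f$,

$$\sum_j\|\widetilde f(\lambda_j)-f\|_F^2=O_P(b^2/n),\qquad\text{and so}\qquad\|\widehat w_r-w_r\|=O_P(b/\sqrt n).$$

Replacing $\widehat w_r$ by $w_r$ therefore changes $(G_n^+-C_n^+)_{12}$ by $O_P(\sqrt{b/n})$. So does the subsequent replacement of $\widehat\Omega^{\rm off}$ by $\Omega^{\rm off}$, by (5.13) applied to the full matrix and to each deleted block. Finally, $w_1^*\Omega^{\rm off}w_2=0$, because the first two components of a subsample are independent. Hence $(G_n^\circ)_{12}=O_P(\sqrt{b/n})=o_P(1/b)$. $\square$

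## Supplementary Material

**Proof of Lemma 3.3.** We reduce the statement to a Gaussian chaos, following the approach of Adamczak and Wolff (2015). Theorem 1 of Latała (2006) states that, for independent standard normal variables $\gamma^i_t$, a finite array $h$ of order $l$ and $p\ge2$,

$$\Big\|\sum_{\mathbf t}h(\mathbf t)\gamma^1_{t_1}\cdots\gamma^l_{t_l}\Big\|_p\le C_l\sum_\pi p^{|\pi|/2}\sup_{\|x^J\|_F\le1}\sum_{\mathbf t}h(\mathbf t)\prod_{J\in\pi}x^J(\mathbf t_J),\tag{S.1}$$

where $\pi$ runs over the partitions of $\{1,\dots,l\}$. For $l\le4$, the right side is at most $C(\sqrt p\|h\|_F+p^2\|h\|_*)$.

Express $X$ in terms of $e$. This applies a bounded operator to each index of $h$ and multiplies both norms by at most $C$. By truncation, it suffices to treat a finite array and $X=e$. We may also fix the component indices $r_1,\dots,r_l$ and the partition $\pi$ which records the equalities among the times. The Wick product then equals $\prod_{J\in\pi}\eta_J(t_J)$, where the $t_J$ are distinct and

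$$\eta_J(t)=\ :\!\prod_{i\in J}e_{r_i}(t)\!:,\qquad E\eta_J(t)=0,\qquad\|\eta_J(t)\|_q\le Cq^{|J|/2}.$$

Give each time an independent uniform colour from $\pi$. The sum over distinct $t_J$ is $|\pi|^{|\pi|}$ times the expectation of the sum in which each $t_J$ is required to have colour $J$. By Jensen's inequality we may fix the colouring. The resulting sum is affine in each of its independent variables $\eta_J(t)$.

For such a variable $\eta$, an independent copy $\eta'$, real $x,y$ and even $p$,

$$E(x+y\eta)^p\le E\{x+y(\eta-\eta')\}^p\le E\Big(x+Cy\prod_{i\in J}\gamma^i_t\Big)^p.$$

The first inequality is Jensen's. For the second, expand the power. Odd moments vanish, all remaining terms are nonnegative, and $\|\gamma^i_t\|_q\ge\sqrt q/C$.

Replacing the variables one at a time leads to a chaos as in (S.1). Its array is obtained from $h$ by multiplication with indicators depending on single indices and with indicators $1\{t_i=t_j\}$. The former increase neither norm. Neither do the latter, since $1\{t_i=t_j\}=E\epsilon_{t_i}\epsilon_{t_j}$ for independent signs $\epsilon_t$, and multiplication by signs preserves both norms. Now apply (S.1). $\square$

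**Proof of Lemma 2.2.** Put $\Phi=\Phi_g$ and $V_n=\sqrt n\{M_n(\Phi)-EM_n(\Phi)\}$. As after (5.7), which uses only Lemma 3.3, we may assume that $g$ has bounded second derivatives. Then $\sqrt n\{g(\mathbf M_n)-g(\mathbf M)\}-V_n$ has $L^p$ norm $O(n^{-1/2})$ for every $p$. By Markov's inequality, it suffices to prove that the law of $V_n$ is within $Cn^{-1/2}$ of $\mathcal N(0,\tau_g^2)$.

*The variance.* Let $P_n$ project onto the observed indices, and let $\Gamma$ be the covariance operator of $X$. Then

$$\operatorname{Var}V_n=\frac2n\operatorname{tr}\{(P_nTP_n\Gamma P_n)^2\}+\sum\nolimits^\circ(1-|\mathbf a|/n)_+\,\psi(\mathbf a)c(\mathbf a).$$

The second term is $\tau_2+O(1/n)$. A block Toeplitz operator $G$ whose symbol has bounded variation has coefficients $G_h=O(1/|h|)$, so

$$\|P_nG(\mathrm{Id}-P_n)\|_F^2=\sum_h\min(|h|,n)\|G_h\|_F^2\le C\log n.$$

For two such operators, $\|P_nGP_nG'P_n-P_nGG'P_n\|_{\rm tr}\le C\log n$. Applying this three times, and using $\tau_1=2n^{-1}\operatorname{tr}(P_nT\Gamma T\Gamma P_n)$, we get $\operatorname{Var}V_n=\tau_g^2+O(n^{-1}\log n)$.

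*Normal approximation.* The standardized variable has the form $W=\sum_{t,u}e_t^\top A_{tu}e_u-\operatorname{tr}A$, where $e_t=e(t)$ and $A$ is symmetric. Moreover, $\|A\|\le Cn^{-1/2}$ and $A$ has rank at most $mn$, so $\|A\|_F\le C$. By truncation and restandardization, we may assume that the sum is finite. We use the exchangeable pair argument of Shao and Zhang (2019) and Zhang (2022).

Let $(e_t')$ be an independent copy of $(e_t)$, and let $W^t$ be $W$ with $e_t$ replaced by $e_t'$. Put $\bar e_t=e_t-e_t'$ and

$$\ell_t=\bar e_t^\top\sum_{u\ne t}A_{tu}e_u,\qquad q_t=e_t^\top A_{tt}e_t-e_t'^\top A_{tt}e_t',$$

$$D_t=\ell_t+q_t,\qquad\Delta_t=W-W^t=2\ell_t+q_t,\qquad D_t^+=(2\ell_t^2+2q_t^2)^{1/2}\ge|D_t|.$$

We have $\sum_tE(D_t\mid e)=W$. Exchanging $e_t$ and $e_t'$ reverses the signs of $D_t$ and $\Delta_t$ and preserves $D_t^+$. Consequently, for Lipschitz functions $F$,

$$EWF(W)=\tfrac12\sum_tED_t\{F(W)-F(W^t)\}.$$

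In particular, $\frac12\sum_tED_t\Delta_t=1$. The same exchange shows that $ED_t^+\Delta_t=0$.

Let $F$ be the bounded solution of Stein's equation for the indicator of a half-line. Then $|F'|\le1$, and $F'$ is the difference of two nondecreasing functions bounded by one (Chen, Goldstein and Shao (2011), Lemma 2.3). For such a function $h$,

$$0\le\int_{W^t}^W\{h(W)-h(x)\}\,dx\le\Delta_t\{h(W)-h(W^t)\},$$

and $ED_t^+\Delta_t\{h(W)-h(W^t)\}=2ED_t^+\Delta_th(W)$. It follows that

$$|EF'(W)-EWF(W)|\le\tfrac12\Big(\operatorname{Var}\sum_tD_t\Delta_t\Big)^{1/2}+2\Big(\operatorname{Var}\sum_tD_t^+\Delta_t\Big)^{1/2}.\tag{S.2}$$

Both sums have the form $\sum_t\phi(\ell_t,q_t)$, where $\phi$ is positively homogeneous of degree two and has a Lipschitz gradient. Put

$$\alpha_u^2=\sum_t\|A_{tu}\|_F^2\le m\|A\|^2,\qquad x_t=\partial_1\phi(\ell_t,q_t)\bar e_t,\qquad z_u=\sum_{t\ne u}A_{ut}x_t.$$

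Since $\|\ell_t\|_8+\|q_t\|_8\le C\alpha_t$,

$$\sum_uE\|z_u\|^2\le4\|A\|^2\sum_tE\|x_t\|^2\le C\|A\|^2\|A\|_F^2.$$

Replace $(e_u,e_u')$ by an independent copy $(\widetilde e_u,\widetilde e_u')$. By Taylor's formula, $\sum_t\phi(\ell_t,q_t)$ changes by $z_u^\top(\widetilde e_u-e_u)$ plus a term of $L^2$ norm at most $C\alpha_u^2$. The latter term includes the summand $t=u$.

Let $z_u^0$ be the value of $z_u$ at $e_u=0$. It is independent of $(e_u,\widetilde e_u)$, and

$$\|z_u-z_u^0\|\le C\|e_u\|\sum_{t\ne u}\|A_{tu}\|_F^2\|\bar e_t\|^2.$$

Hence $\|z_u^\top(\widetilde e_u-e_u)\|_2\le C(\|z_u\|_2+\alpha_u^2)$. The Efron–Stein inequality now gives

$$\operatorname{Var}\sum_t\phi(\ell_t,q_t)\le C\sum_u\big(E\|z_u\|^2+\alpha_u^4\big)\le C\|A\|^2\|A\|_F^2\le C/n.$$

Inserting this bound into (S.2) completes the proof. $\square$
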